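# A Capacity Law for Physical Watermarking of Unknown Linear Gaussian Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how long an unknown plant must run free of attack before a physical watermark can protect it, and how quickly an attack is then detected. The plant is stable, linear and Gaussian, with nonsingular sensor noise. After time $\nu$, an adversary replaces the sensor data by a stream that is independent of the fresh watermark randomness, such as a replay. All results are first-order asymptotics as the false alarm probability $\alpha$ tends to zero. For watermarks that are uncorrelated with the plant noise and keep an LQG budget $\delta$ before and during the attack, detection within $d$ steps has the sharp boundary
$$\nu\,\mathcal C\Big(\frac{d}{\nu+d}\,\delta\Big)=\log\frac1\alpha ,$$
where $\mathcal C$ is the water-filling Shannon capacity of the plant. An online algorithm, tuned to the target ratio $d/\nu$, attains this boundary without knowing the plant or its order. A suitable replay launched before time $\log(1/\alpha)/\mathcal C(\delta)$ is never detected, and the usual rank-one watermark can lengthen this period by an unbounded factor. For arbitrary causal controllers whose cost is constrained only in normal operation, there is an all-or-nothing transition governed by the feedback capacity.

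## I. Introduction

A cyber-physical system relies on its sensor data, and an adversary who replays old measurements can hide almost any manipulation of the plant. Physical watermarking counters this by injecting a private random input and verifying that the sensors respond to it. The verification needs a model of the response, which is often unavailable.

Liu, Mo, Yan, Xie and Johansson [1] therefore proposed to learn the plant, the watermark and the detector together. They proved convergence to the design for a known plant, whose watermark has rank one. Their theorem assumes that no attack occurs while learning takes place, and detection after a finite learning period is examined only by simulation. It thus remains to determine when a learning system is actually protected, and whether the known-plant watermark is the right one to use in the meantime.

### Literature Review

Watermarking against replay attacks was introduced by Mo and Sinopoli [2]. Rank-one and single-frequency designs were derived in [3], [4], and guarantees against general sensor attacks in [5]. Naha *et al.* studied sequential detection [6] and watermarks that are switched on under suspicion [7]. Rangi *et al.* [8] bounded the detection time when the attacker has to learn the plant. In all of these works the operator knows the model. Rani and Franceschetti [9] considered a model-free defender of a finite Markov decision process and obtained the order of its learning time relative to that of the attacker.

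Passive change detection with unknown pre-change parameters is treated in [10]–[12]. Our detector is a regularized form of Quandt's statistic [13], analyzed by the method of mixtures [14]. The idea that a single model fitted to two samples determines the error exponent goes back to Gutman [15]. In our problem, both samples are also shaped by the two players: the operator chooses the input and the adversary chooses the second output record.

The capacity formulas that appear below are known. See [16] for water-filling, [17], [18] for feedback, and [19], [20] for communication through LQG systems. Our impossibility proofs borrow the comparison with an auxiliary output distribution from channel coding [21]. To our knowledge, these capacities have not previously been identified as the limits of watermark-based detection.

### Contributions

For stable Gaussian plants with nonsingular sensor noise, and as $\alpha\to0$, we establish three results.

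1. We find the exact trade-off among attack-free time, delay, false alarm probability and LQG loss, for watermarks that are uncorrelated with the noise and keep their budget during the attack. It holds in the worst case over all attacks that are blind to the fresh watermark randomness.
2. We prove the corresponding law for white watermarks, the class used in [1]. Rank-one designs can need an arbitrarily larger attack-free time than the optimum.
3. For arbitrary causal controllers, constrained only in normal operation, we show that the minimal attack-free time is $\log(1/\alpha)$ divided by the feedback capacity.

### Outline of the Paper

Section II formulates the problem. Section III introduces the capacities and the benchmark for a known plant. Section IV presents the algorithm and the main theorems, Section V gives an example, and Section VI concludes. The proofs are collected in the appendix.

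### Notations

We put $L=\log(1/\alpha)$, and all limits are taken as $L\to\infty$. The symbol $\int$ denotes the average over $\omega\in[-\pi,\pi]$.

Filters are causal and have real matrix coefficients $G_0,G_1,\dots$. A filter is *stable* if these decay exponentially and *FIR* if finitely many are nonzero. We write $\|G\|_1=\sum_j\|G_j\|$. For a signal $z$ and a set of times $T$, $z_T$ is $z$ set to zero outside $T$, and $\|z\|_T^2=\sum_{t\in T}|z_t|^2$.

A quantity is $\tilde O(s)$ if it is $O_P(s\log^cL)$ for some constant $c$. "W.h.p." means with probability tending to one.

## II. Problem Formulation

As in [1], a *plant* is a system
$$x_k=Ax_{k-1}+B\phi_k+w_k,\qquad y_k=Cx_k+v_k,$$
with $\phi_k\in\mathbb R^p$ and $y_k\in\mathbb R^m$. The noises are independent, white and Gaussian, with covariances $Q\ge0$ and $R>0$. The matrix $A$ is strictly stable and its dimension is arbitrary. The plant starts in steady state, with $\phi_k=0$ for $k\le0$. Thus
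$$y=H\phi+\vartheta,\qquad H_j=CA^jB,$$
where $\vartheta$ is stationary Gaussian with a rational spectrum $S>0$. Every stable rational $H$ and every rational $S>0$ arise in this way, so we identify a plant with the pair $(H,S)$.

Let $F$ be the stable, stably invertible filter with $F^*F=S^{-1}$ and $F_0>0$. Then $e=F\vartheta$ is i.i.d. $\mathcal N(0,I)$, and
$$-\log\det F_0=\tfrac12\int\log\det S.\tag{1}$$

The operator has a private i.i.d. sequence $\zeta_k\sim\mathcal N(0,I_p)$. For each $\alpha$, a *scheme* specifies $\phi_k$ as a function of $y_1,\dots,y_{k-1},\zeta_1,\dots,\zeta_k$. It also specifies an alarm time $\tau$, which is a stopping time for $(y_k,\zeta_k)_{k\ge1}$.

**Definition 1.** A scheme is *reliable* if, for every plant, $\mathbb P(\tau<\infty)\le\alpha$ in normal operation for all sufficiently small $\alpha$.

**Definition 2.** A *blind attack at time $\nu$* replaces $(y_t)_{t>\nu}$ by any stream such that $(\zeta_t)_{t>\nu}$ is independent of $\big((y_t)_{t\ge1},(\zeta_t)_{t\le\nu}\big)$. It is a *replay* if the stream is an independent steady-state record of the same plant, driven by some stationary Gaussian watermark.

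A blind attacker may know the plant, the scheme and the entire history up to $\nu$. Its stream need not be Gaussian, stationary or bounded. Some restriction of this kind is necessary, since an attacker who forwards the live measurements cannot be detected.

**Remark 1.** Repeating samples from $[1,\nu]$ is a blind attack, so our detection guarantees cover it. The impossibility results use independent records, as in the virtual-system model of [2], because a verbatim copy of the operator's own log could be found by comparison.

The stage cost is $c_k=[y_k;\phi_k]^TX[y_k;\phi_k]$ with $X>0$. Its mean without a watermark is $J_0=\int\operatorname{tr}(X_{yy}S)$. Put
$$\mathcal X=\begin{bmatrix}H\\ I\end{bmatrix}^*X\begin{bmatrix}H\\ I\end{bmatrix},\qquad \mathcal E(T)=\int\widehat{\phi_T}^{\,*}\,\mathcal X\,\widehat{\phi_T},$$
where $\widehat{\phi_T}$ is the Fourier transform of $\phi_T$. Thus $\mathcal E(T)$ is the cost of the inputs applied during $T$ and of their response.

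**Definition 3.** A scheme is a *$\delta$-watermark* for a given plant if the following hold for all fixed $0\le u<v$, with $T=(uL,vL]$.

- **(W1)** In normal operation, $\sum_{t\in T}\phi_t\vartheta_{t-j}^T=o_P(L)$ for every fixed $j\in\mathbb Z$.
- **(W2)** In normal operation, and under the attack considered, $\mathcal E(T)\le\delta|T|+o_P(L)$.

It is *white* if, in both situations, also $\sum_{t\in T}\phi_t\phi_{t-j}^T=o_P(L)$ for every fixed $j\neq0$.

A scheme is a *$\delta$-controller* if it merely satisfies $\sum_{t\in T}c_t\le(J_0+\delta)|T|+o_P(L)$ for all such $T$ in normal operation.

Condition (W1) says that the watermark does not act as a feedback law. It allows adaptive, colored and non-Gaussian watermarks. A $\delta$-controller may use any nonlinear feedback, and its effort during an attack is unrestricted.

## III. Capacity of Systems with Known Parameters

### A. Watermarks without Feedback

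A stationary Gaussian watermark with spectrum $U$ has LQG loss $\int\operatorname{tr}(\mathcal XU)$ and information rate
$$\mathcal I(U)=\tfrac12\int\log\det(I+S^{-1}HUH^*).$$
The capacity is
$$\mathcal C(\delta)=\max\Big\{\mathcal I(U):\ U\ge0,\ \int\operatorname{tr}(\mathcal XU)\le\delta\Big\}.$$
We write $\mathcal C_{\rm w}(\delta)$ for the maximum over constant $U$.

Let $H\ne0$, and let $g_i(\omega)$ be the eigenvalues of $\mathcal X^{-1/2}H^*S^{-1}H\mathcal X^{-1/2}$. The maximizer $U_\delta$ is given by water-filling [16]. The matrix $\mathcal X^{1/2}U_\delta\mathcal X^{1/2}$ has the same eigenvectors and has eigenvalues $(\mu-1/g_i)^+$, where the level $\mu$ exhausts the budget. In particular, $U_\delta$ is continuous in $\omega$.

Define $\Gamma_U=H^*(S+HUH^*)^{-1}H$. In the same basis, $\mathcal X^{-1/2}\Gamma_{U_\delta}\mathcal X^{-1/2}$ has eigenvalues $\min(g_i,1/\mu)$. Hence
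$$\Gamma_{U_\delta}\le\mathcal X/\mu,\qquad \int\operatorname{tr}(\Gamma_{U_\delta}U_\delta)=\delta/\mu.\tag{2}$$
Moreover, $\mathcal C(\delta)/\delta\to g/2$ as $\delta\to0$, where $g=\max_{i,\omega}g_i(\omega)$. This slope limits an operator who knows the plant.

**Proposition 1.** *Fix a plant with $H\ne0$ and $\delta,a,b>0$ with $b\delta g/2<1$. Suppose that a $\delta$-watermark has false alarm probability at most $\alpha$ on this plant. If an unwatermarked record is replayed at $\nu=\lfloor aL\rfloor$, then $\mathbb P(\tau\le\nu+bL)\to0$.*

### B. Extension to Feedback

A *design* is a pair $(K,P)$ of FIR filters with $K_0=0$. It defines the stationary signals
$$\phi^\circ=K\vartheta+P\zeta,\qquad y^\circ=H\phi^\circ+\vartheta,\tag{3}$$
where $\zeta$ is extended to negative times. Let $S_y$ be the spectrum of $y^\circ$, and let $\Delta J(K,P)$ be the mean stage cost minus $J_0$. Put
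$$\mathcal I(K,P)=\tfrac12\int\log\frac{\det S_y}{\det S},\qquad \mathcal C_{\rm fb}(\delta)=\sup_{\Delta J(K,P)\le\delta}\mathcal I(K,P).$$
This is the stationary Cover–Pombra expression for feedback capacity [17], [18], with the LQG loss in place of the input power. We use only the formula.

## IV. Physical Watermark for Systems with Unknown Parameters

### A. An Online Algorithm

The algorithm has a watermark mode W, with a parameter $r\in(0,1)$, and a feedback mode F. It is given $\alpha$, $\delta$ and $X$. Let
$$n_0=\lceil\sqrt L\rceil,\qquad n_b=\lceil L^{2/3}\rceil,\qquad q=\lceil\log^2L\rceil.$$

> **Algorithm 1.**
> 1. For $k\le n_0$, apply $\phi_k=\zeta_k$.
> 2. At time $n_0$, estimate the plant by (4) and select a design $(K,P)$.
> 3. For $k>n_0$, apply $\phi_k=\big(K(y-\hat H\phi)+P\zeta\big)_k$.
> 4. In mode F only, test (5) on consecutive blocks of length $n_b$ after time $3n_0$. When it fails, apply $\phi_k=L^{1/4}\zeta_k$ for the next $5n_b$ steps.
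> 5. At every step, project the input onto the ball of radius $L$ before applying it, and raise the alarm if (7) holds.

#### Inference on $H$ and $S$

For $0\le j\le q$, set
$$\hat H_j=\frac1{n_0}\sum_{t=j+1}^{n_0}y_t\zeta_{t-j}^T,\qquad \hat R_j=\hat R_{-j}^T=\frac1{n_0}\sum_{t=j+1}^{n_0}y_ty_{t-j}^T,\qquad \hat S=\sum_{|j|\le q}\hat R_je^{-ij\omega}-\hat H\hat H^*.\tag{4}$$

#### Generation of the Watermark Signal

Let $\mathcal D$ be the set of designs of order at most $q$ with $\|K\|_1+\|P\|_1\le q$ and $PP^*\ge I/q$. Treating $(\hat H,\hat S)$ as the plant, optimize over $\mathcal D$ subject to $\Delta J\le\delta$:

- In mode W, set $K=0$ and maximize $\mathcal I(rPP^*)$.
- In mode F, maximize $\mathcal I(K,P)$.

If $\hat S$ is not positive definite or no design is feasible, take $K=P=0$.

The test in Step 4, on a block $T$, is
$$\chi(T)=\frac{\sum_{j=0}^{2q}\big\|\sum_{t\in T}y_t\zeta_{t-j}^T\big\|_F^2}{1+\|y\|_T^2}>\sqrt{n_b}.\tag{5}$$
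Its failure starts a short probing period but does not raise the alarm.

#### The Detector

At time $k$, put $L_k=L+2\log k$ and $q_k=\lceil\log^2L_k\rceil$. Form the regressors
$$\xi_t=[y_t;\dots;y_{t-q_k};\phi_t;\dots;\phi_{t-q_k}].$$
For a set $T$ of $n$ times, let $V_T=I+\sum_{t\in T}\xi_t\xi_t^T$, and let $W_T^{-1}$ be the leading $m\times m$ block of $V_T^{-1}$. For a matrix $\Theta$ with $m$ rows and leading block $\Theta_0$, define
$$f_T(\Theta)=\tfrac12\operatorname{tr}(\Theta V_T\Theta^T)-n\log|\det\Theta_0|,\qquad \ell(T)=\min_\Theta f_T(\Theta)=\frac n2\Big(m+\log\det\frac{W_T}n\Big).\tag{6}$$
Up to a constant per sample, $\ell(T)$ is the negative log-likelihood of a ridge least-squares fit. The alarm is raised if
$$\Lambda(T_1,T_2)=\ell(T_1\cup T_2)-\ell(T_1)-\ell(T_2)\ge L_k+\sqrt{L_k}\tag{7}$$
for some disjoint nonempty intervals $T_1,T_2\subset(\max(q_k,k-L_k^2),k]$.

### B. Algorithm Properties and Fundamental Limits

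Throughout this subsection, fix a plant with $H\neq0$ and numbers $\delta,a,b>0$.

**Theorem 1 (capacity law).** *Let $r=b/(a+b)$.*

1. *Algorithm 1 in mode W is a reliable $\delta$-watermark. If $a\,\mathcal C(r\delta)>1$, then $\mathbb P(\nu<\tau\le\nu+bL)\to1$ uniformly over blind attacks at time $\nu$, whenever $\nu\ge\lfloor aL\rfloor$ and $\log\nu=o(L)$.*
2. *If $a\,\mathcal C(r\delta)<1$, there is a replay at $\nu=\lfloor aL\rfloor$ under which every reliable $\delta$-watermark has $\mathbb P(\tau\le\nu+bL)\to0$.*
3. *If $a\,\mathcal C(\delta)<1$, there is a replay at $\nu=\lfloor aL\rfloor$ under which every reliable $\delta$-watermark has $\mathbb P(\tau<\infty)\to0$. For this part, (W2) is needed only in normal operation.*

Thus, for $\nu\sim aL$ with $a\,\mathcal C(\delta)>1$, the optimal worst-case delay is
$$d\sim\nu\,\frac{\mathcal C^{-1}(L/\nu)}{\delta-\mathcal C^{-1}(L/\nu)}.\tag{8}$$
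As $a\to\infty$, the ratio $d/L$ tends to $2/(\delta g)$, which is the known-plant bound of Proposition 1. The known-plant design depends only on the slope of the capacity curve at zero, whereas the learning problem involves the whole curve.

**Remark 2.** The law comes from a competing explanation of the data. Consider a plant whose gain is only $(1-r)H$ and whose noise is stronger. It attributes part of the genuine watermark response to noise, and it is less surprised when the response disappears. A reliable scheme must rule out this plant before raising the alarm, and the available evidence against it is $\nu\,\mathcal C(r\delta)$.

**Theorem 2 (white watermarks).** *Theorem 1 holds for white $\delta$-watermarks, with $\mathcal C_{\rm w}$ in place of $\mathcal C$ and with $P$ restricted to constant matrices in Algorithm 1. Parts 2 and 3 then need reliability only on plants with the true $A$, $C$ and $R$.*

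For white watermarks, knowing the order and the poles of the plant therefore does not improve the law.

**Corollary 1.** *Suppose that a reliable scheme satisfies (W1). Suppose also that, in normal operation and for every $v>0$, the sample autocovariances of $\phi$ on $[1,vL]$ converge in probability to those of a rational spectrum $U$. If $a\,\mathcal I(U)<1$, then replaying at $\nu=\lfloor aL\rfloor$ a record made under the same spectrum $U$ gives $\mathbb P(\tau<\infty)\to0$.*

Under the assumptions of [1], its watermark is $\phi_k=U_k^{1/2}\zeta_k$, where $U_k$ is bounded, predictable and converges to a rank-one matrix $U_*$. By the martingale law of large numbers, Corollary 1 applies with $U=U_*$, whichever reliable detector is attached.

**Theorem 3 (arbitrary causal controllers).** *Let $\nu=\lfloor aL\rfloor$.*

1. *Algorithm 1 in mode F is a reliable $\delta$-controller. If $a\,\mathcal C_{\rm fb}(\delta)>1$, then $\mathbb P(\nu<\tau\le\nu+5\lceil L^{2/3}\rceil)\to1$ uniformly over blind attacks at time $\nu$.*
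2. *If $a\,\mathcal C_{\rm fb}(\delta)<1$, there is a blind attack at time $\nu$, by an independent stationary Gaussian stream, under which every reliable $\delta$-controller has $\mathbb P(\tau<\infty)\to0$.*

**Remark 3.** The statements that an attack is never detected use reliability on a plant with zero gain. This is forced by any guarantee that holds at the same $\alpha$ for arbitrarily small gains. Indeed, the finite-horizon densities converge pointwise as the gain vanishes, and Fatou's lemma applies.

## V. An Example

Take $A=0$, $B=C=I_p$, $Q+R=I$ and $X=I/2$. Then $H=S=\mathcal X=I$, and
$$\mathcal C(\delta)=\mathcal C_{\rm w}(\delta)=\frac p2\log\Big(1+\frac\delta p\Big).$$
A rank-one watermark with the same loss has information rate $\frac12\log(1+\delta)$. For $p=\delta=10$, Theorem 1 gives the following delays.

| Attack-free time $\nu/L$ | below $0.288$ | $0.4$ | $0.8$ | $2$ | $\to\infty$ |
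|---|---|---|---|---|---|
| Optimal delay $d/L$ | $\infty$ | $0.74$ | $0.32$ | $0.24$ | $0.20$ |

By Corollary 1, the rank-one watermark never detects a replay launched before $0.83L$.

If $\delta$ is instead $10\%$ of $J_0$, the rank-one watermark needs an attack-free time that is longer than the optimum by a factor of at least
$$\frac{p\log1.05}{\log(1+p/20)}.$$
This factor is unbounded in $p$. A small perturbation of $B$ makes the rank-one optimizer unique, as [1] requires, and changes these numbers arbitrarily little.

## VI. Conclusion

For an unknown stable Gaussian plant, the capacity curve determines both the attack-free time that a watermark needs and the subsequent detection delay. With arbitrary causal control, the feedback capacity determines the minimal attack-free time.

The results are first-order and exclude the boundary cases. The constants in Algorithm 1 were chosen for the proof and have not been tuned for moderate $\alpha$. The exact delay when feedback is allowed but the effort during an attack is bounded remains open.

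## Appendix: Proofs of the Main Results

Constants $c>0$ and $\rho\in(0,1)$ may depend on the plant and may change from line to line.

### Preliminary Results

**Prediction.** Let $z$ be a stationary $m$-dimensional process, and let $S_z$ be the density of the absolutely continuous part of its spectrum. The matrix Szegő theorem [22] states that
$$\inf_{\tilde F\ \mathrm{FIR}}\Big\{\tfrac12\mathbb E|(\tilde Fz)_t|^2-\log|\det\tilde F_0|\Big\}=\frac m2+\frac12\int\log\det S_z.\tag{9}$$
By polar decomposition, the infimum may be restricted to $\tilde F_0>0$.

**Martingale sums.** If $h$ is predictable with respect to a standard Gaussian white noise $e$ and $\|h\|^2=O_P(L)$, then
$$\sup_n\Big|\sum_{t\le n}h_t^Te_t\Big|=O_P(\sqrt L).\tag{10}$$
To see this, stop the sum before its quadratic variation exceeds a large multiple of $L$, and apply Doob's inequality.

**Boundary terms.** Call a signal on $t\geq 1$ *regular* if its energy on $(uL,vL]$ is at most $c(v-u)L+o_P(L)$ for all fixed $0\le u<v$. If a regular signal is cut off at $\nu=\lfloor aL\rfloor$, its response after $\nu$ through a stable filter has norm $o_P(\sqrt L)$. Indeed, the last $\epsilon L$ samples contribute at most $c\sqrt{\epsilon L}+o_P(\sqrt L)$, and the earlier ones are attenuated exponentially.

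It follows that stable filters preserve regularity. The noise is regular. Since $X>0$, so is the input of any $\delta$-watermark or $\delta$-controller in normal operation.

**Second-order statistics.** Let $\mathcal M$ be the set of autocovariance sequences of stationary pairs $(\phi,e)$ such that:

- $e$ is white with covariance $I$;
- $\mathbb E\,\phi_te_s^T=0$ for $s\ge t$;
- with $y=H\phi+F^{-1}e$, the mean stage cost is at most $J_0+\delta$.

The cost bounds $\mathbb E|\phi_t|^2$, so $\mathcal M$ is convex and compact under pointwise convergence. Second moments of stably filtered signals are continuous affine functions on $\mathcal M$. For $M\in\mathcal M$, put $\mathcal I(M)=\frac12\int\log(\det S_y/\det S)$.

**Lemma 1.** *We have $\sup_{\mathcal M}\mathcal I(M)=\mathcal C_{\rm fb}(\delta)$. This value is approached by designs with $\Delta J<\delta$ and $PP^*>0$. Likewise, $\mathcal C(r\delta)$ is approached by $\mathcal I(rPP^*)$ for such designs with $K=0$, and $\mathcal C_{\rm w}(r\delta)$ is approached with constant $P$.*

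*Proof.* Every design with $\Delta J\le\delta$ gives an element of $\mathcal M$. Conversely, take $M\in\mathcal M$. Mix it with weight $\eta$ with the element corresponding to $\phi=0$. Then multiply the covariance at lag $j$ by $(1-|j|/n)^+$. These operations preserve positive semidefiniteness and the first two constraints.

As $n\to\infty$, the cost tends to at most $J_0+(1-\eta)\delta$. The output spectra are at least $\eta S$, and by the Fejér–Lebesgue theorem they converge almost everywhere to $(1-\eta)S_y+\eta S$. By Fatou's lemma, the lower limit of their information rates is at least $\mathcal I(M)+\frac m2\log(1-\eta)$.

For fixed $n$, the cross-spectrum of $\phi$ and $e$ is a strictly causal FIR filter $\tilde K$, and $S_\phi-\tilde K\tilde K^*$ is a nonnegative trigonometric polynomial. Add a small multiple of $I$ to this polynomial and factor it as $PP^*$ by the matrix Fejér–Riesz theorem. Let $K$ be a long truncation of $\tilde KF$. These steps change the cost and the information rate arbitrarily little, which proves the claims on $\mathcal C_{\rm fb}$.

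For $K=0$, shrink the optimal spectrum slightly, take a Fejér mean, and add a small multiple of $I$. A constant spectrum stays constant under these operations. ∎

### Reliability of the Detector

**Lemma 2.** *For any causal input with $|\phi_k|\le L$, the detector (7) is reliable.*

*Proof.* Fix $k$ and write $s=L_k$. Let $\mathcal G$ be the event that $|\vartheta_t|\le s+k-t$ for all $t\le k$. Its complement has probability at most $ce^{-s^2/c}$.

On $\mathcal G$ we have $|y_t|\le c(s+k-t)$ for all $t\le k$. Hence $\log\det V_T=O(\log^3s)$ for every $T$ in the detector's window.

Let $\Theta^\star$ consist of the coefficients of $(F,-FH)$ up to lag $q_k$. Since $Fy-FH\phi=e$, on $\mathcal G$ we have $|e_t|\le cs^2$ and $|\Theta^\star\xi_t-e_t|\le cs^2\rho^{q_k}$ throughout the window. The last bound decays faster than any power of $s$. With $T=T_1\cup T_2$, it follows that
$$\ell(T)\le f_T(\Theta^\star)\le\sum_{t\in T}\big(\tfrac12|e_t|^2-\log\det F_0\big)+c.\tag{11}$$

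Now let $\Theta$ have i.i.d. standard Gaussian entries, and put $n=|T_i|$. Gaussian integration gives
$$M_i:=\mathbb E_\Theta\prod_{t\in T_i}|\det\Theta_0|\,e^{-|\Theta\xi_t|^2/2}=(\det V_{T_i})^{-m/2}(\det W_{T_i})^{-n/2}\,\mathbb E|\det N|^n,$$
where $N$ is an $m\times m$ standard Gaussian matrix. The variable $|\det N|$ is a product of independent chi variables with $1,\dots,m$ degrees of freedom. Stirling's formula therefore gives $\mathbb E|\det N|^n\ge c(n/e)^{mn/2}$.

By (6), $-\ell(T_i)\le\log M_i+O(\log^3s)$ on $\mathcal G$. Together with (11), this yields
$$\Lambda(T_1,T_2)\le\log\frac{M_1M_2}{\prod_{t\in T}\det F_0\,e^{-|e_t|^2/2}}+O(\log^3s).$$
The fraction is a mixture of products of conditional likelihood ratios for $y_t$, each with the true density in the denominator. It therefore has mean one.

There are at most $cs^8$ pairs of intervals. By Markov's inequality, (7) holds at time $k$ with probability at most
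$$ce^{-s^2/c}+cs^8e^{-s-\sqrt s+O(\log^3s)}.$$
For large $L$, uniformly in $k$, this is at most $e^{-s}/2=\alpha/(2k^2)$. Summing over $k$ completes the proof. ∎

The required size of $L$ depends only on the dimensions $m,p$ and on exponential bounds for the coefficients of $H$, $F$ and $F^{-1}$. The guarantee is therefore uniform over all plants that share such bounds.

### Convergence of the Design

In what follows, moments of the signals (3) are computed with the selected design held fixed.

**Lemma 3.** *Let $H\ne0$. In normal operation the following hold.*

1. *The selected design has $\Delta J\le\delta+o_P(1)$. Its true objective is at least $\mathcal C(r\delta)-o_P(1)$ in mode W and at least $\mathcal C_{\rm fb}(\delta)-o_P(1)$ in mode F.*
2. *Fix $v$, and take $O(L^{1/3})$ deterministic intervals in $(3n_0,vL]$, each of length at least $n_b$. Simultaneously on all of them, the sample covariances of $(y,\phi,\vartheta,\zeta)$ at lags up to $4q$ are within $\tilde O(L^{-1/6})$ of those of $(y^\circ,\phi^\circ,\vartheta,\zeta)$. In mode W, this also holds for any deterministic interval after $3n_0$ whose length is of order $L$.*
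3. *In mode F, w.h.p. no probing starts by time $vL$.*

*Proof.* 1) W.h.p. the projection is inactive in Step 1. Each estimate $\hat H_j$ and $\hat R_j$ then has variance $O(1/n_0)$ and bias $O(q/n_0)$, and the omitted lags contribute $O(\rho^q)$. Hence $\|\hat H-H\|_1$ and $\sup_\omega\|\hat S-S\|$ are $\tilde O(L^{-1/4})$.

For a design in $\mathcal D$, the map $(y^\circ,\phi^\circ)\mapsto(\vartheta,P\zeta)$ has norm $O(q)$. The spectrum of $(\vartheta,P\zeta)$ is at least $cI/q$. Therefore
$$\text{the joint spectrum of }(y^\circ,\phi^\circ)\text{ is at least }cq^{-3}I.\tag{12}$$
It follows that the estimated objective and loss are within $\tilde O(L^{-1/4})$ of the true ones, uniformly on $\mathcal D$. Each strictly feasible design from Lemma 1 eventually belongs to $\mathcal D$, and w.h.p. it satisfies the estimated constraint. This proves Part 1.

2) First suppose that Step 4 is disabled. For $t>n_0$, as long as the projection is inactive,
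$$\phi=\phi^\circ+K(H-\hat H)\phi,\qquad\|K(H-\hat H)\|_1=\tilde O(L^{-1/4}).$$
Also $\max_{1\le t\le vL}(|\vartheta_t|+|\zeta_t|)=\tilde O(1)$. Induction on $t$ shows that $\max_{t\le vL}|\phi_t|=\tilde O(1)$, so w.h.p. the projection is never active. It also shows that
$$|\phi_t-\phi_t^\circ|+|y_t-y_t^\circ|=\tilde O(L^{-1/4})\quad\text{uniformly on }(2n_0,vL].$$

In mode W, the same bound holds on any later window of length $O(L)$. W.h.p. $\phi=P\zeta$ on that window and on the preceding $n_0$ steps, and older inputs, which are bounded by $L$, have an exponentially small effect.

Now truncate $H$ at lag $q$. This expresses $(y^\circ,\phi^\circ)$, up to a negligible error, through $O(q)$ lags of $(\vartheta,\zeta)$ with coefficients of polylogarithmic size. Each of the $O(q^2L^{1/3})$ sample covariances of $(\vartheta,\zeta)$ involved has variance $O(1/n_b)$. Summing these variances shows that the largest error is $\tilde O(L^{-1/6})$. The bound holds for all designs in $\mathcal D$ at once, so the dependence of the design on the data is immaterial.

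3) We have $\mathbb E\,y_t^\circ\zeta_{t-j}^T=(HP)_j$, and
$$\sum_{j\le2q}\|(HP)_j\|_F^2\ge q^{-1}\int\operatorname{tr}(HH^*)-O(q^2\rho^q)\ge c/q.$$
Also $\mathbb E|y^\circ_t|^2=O(q^2)$. By Part 2, w.h.p. $\chi(T)\ge cn_b/q^3>\sqrt{n_b}$ on every block up to time $vL$. The runs with and without Step 4 therefore coincide w.h.p. ∎

The first $3n_0$ steps have energy $\tilde O(\sqrt L)$. In mode F, Lemma 3 thus shows that the algorithm is a $\delta$-controller.

In mode W it gives (W1), and whiteness when $P$ is constant. It also gives (W2), because $\mathcal E(T)$ is the sum of the sample autocovariances of $\phi_T$ weighted by the exponentially decaying Fourier coefficients of $\mathcal X$. The input in mode W ignores the sensors after time $n_0$, so (W2) and whiteness persist under the attacks considered.

### Detection of Blind Attacks

We prove Part 1 of Theorems 1–3. By Lemma 2, $\mathbb P(\tau\le\nu)\le\alpha$. It remains to find intervals for which (7) holds. Take
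$$T_1=(\nu-\lfloor aL\rfloor+3n_0,\ \nu],\qquad T_2=\begin{cases}(\nu+4q,\ \nu+\lfloor bL\rfloor]&\text{in mode W},\\ (\nu+4n_b,\ \nu+5n_b]&\text{in mode F}.\end{cases}$$
Let $n_i=|T_i|$ and $k=\max T_2$. Then $L_k\sim L$ and $q_k\le2q$ for large $L$, so the detector examines this pair at time $k$. Let $\mathcal A$ be the $\sigma$-algebra generated by the entire reported stream and $(\zeta_t)_{t\le\nu}$.

*Step 1: the input during $T_2$.* In mode F, some block $T$ lies in $(\nu+2q,\nu+3n_b]$. By blindness, $\mathbb E[\chi(T)\mid\mathcal A]\le p(2q+1)$, so w.h.p. the test (5) fails on it. W.h.p. it has not failed by time $\nu$. Hence w.h.p. $\phi_t=L^{1/4}\zeta_t$ throughout $(\nu+3n_b,\nu+5n_b]$.

In mode W, w.h.p. $\phi=P\zeta$ on $(\nu,k]$. In both modes we may use these expressions for the input. The input entries of $\xi_t$ for $t\in T_2$ are then linear in $(\zeta_t)_{t>\nu}$, with $\mathcal A$-measurable coefficients.

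*Step 2: near orthogonality.* Write the matrix with rows $\xi_t^T$, $t\in T_2$, as $[Y\ \ \Phi]$, separating outputs from inputs. Let $\Pi$ be the orthogonal projection onto the column space of $Y$. It is $\mathcal A$-measurable and has rank $O(q)$.

Given $\mathcal A$, each column of $\Phi$ is centered Gaussian with covariance at most $\sigma^2I$. Here $\sigma^2=q^2$ in mode W and $\sigma^2=\sqrt L$ in mode F. Thus $\|\Pi\Phi\|_F^2=\tilde O(\sigma^2)$. On the other hand, the covariance estimates above give $\Phi^T\Phi\ge n_2\sigma^2I/(2q^3)$ w.h.p.

Consequently, there is $\eta=o_P(1)$ such that $|\langle Yu,\Phi v\rangle|\le\eta|Yu||\Phi v|$ for all $u,v$. Therefore
$$V_{T_2}\ge(1-\eta)\operatorname{diag}(I+Y^TY,\ \Phi^T\Phi).\tag{13}$$
This bound does not depend on the size or the distribution of the false data.

*Step 3: the attack-free data.* Let $\Sigma$ be the covariance of $\xi_t$ under (3). By Lemma 3 and (12), after enlarging $\eta=o_P(1)$,
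$$(1-\eta)n_1\Sigma\le\sum_{t\in T_1}\xi_t\xi_t^T\le(1+\eta)n_1\Sigma.\tag{14}$$
Since $\operatorname{tr}(\Theta^\star\Sigma\Theta^{\star T})\to m$, equation (1) gives
$$\ell(T_1)\le f_{T_1}(\Theta^\star)\le\frac{n_1}2\Big(m+\int\log\det S\Big)+o_P(L).\tag{15}$$

*Step 4: the pooled fit.* For any $\Theta$, write $\sqrt{1-\eta}\,\Theta=[\tilde F\ \ {-\tilde G}]$, and regard the two blocks as FIR filters. The rescaling changes the determinant term of $f_{T_1\cup T_2}$ by $o_P(L)$, uniformly in $\Theta$. Moreover,
$$\tfrac12\operatorname{tr}\big(\tilde F(I+Y^TY)\tilde F^T\big)-n_2\log|\det\tilde F_0|=f_{T_2}([\tilde F\ \ 0])\ge\ell(T_2).$$

W.h.p. we also have $\|\Phi\tilde G^T\|_F^2\ge\kappa n_1\mathbb E|\tilde G\phi^\circ|^2$ for all $\tilde G$. In mode W this holds with $\kappa=b/a-o_P(1)$. In mode F it holds with $\kappa=L^{1/7}$, since $\Phi^T\Phi\ge L^{7/6}I/2$ and the spectrum of $\phi^\circ$ is $O(q^2)$.

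Combining these facts with (13) and (14), we obtain
$$\ell(T_1\cup T_2)-\ell(T_2)\ge n_1\inf_{\tilde F,\tilde G}\Big\{\tfrac12\mathbb E|\tilde Fy^\circ-\tilde G\phi^\circ|^2+\tfrac\kappa2\mathbb E|\tilde G\phi^\circ|^2-\log|\det\tilde F_0|\Big\}-o_P(L).\tag{16}$$

*Step 5: evaluation.* Put $r'=\kappa/(1+\kappa)$, so that $|u-v|^2+\kappa|v|^2\ge r'|u|^2$ for all vectors $u,v$.

In mode W, $\phi^\circ$ is independent of $\vartheta$. Apply the inequality with $u=\tilde FH\phi^\circ$ and $v=\tilde G\phi^\circ$. The two quadratic terms in (16) then sum to at least
$$\tfrac12\int\operatorname{tr}\big(\tilde F(S+r'HPP^*H^*)\tilde F^*\big).$$
By (9) and (15), $\Lambda\ge n_1\mathcal I(r'PP^*)-o_P(L)$. Here $r'\to r$ in probability, and concavity gives $\mathcal I(r'PP^*)\ge\min(1,r'/r)\,\mathcal I(rPP^*)$. Lemma 3 now yields
$$\Lambda\ge a\,\mathcal C(r\delta)L-o_P(L).$$
With constant $P$, the same argument gives $\mathcal C_{\rm w}$ in place of $\mathcal C$.

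In mode F, take $u=\tilde Fy^\circ$ instead. Since $r'\to1$,
$$\Lambda\ge n_1\Big(\mathcal I(K,P)+\frac m2\log r'\Big)-o_P(L)\ge a\,\mathcal C_{\rm fb}(\delta)L-o_P(L).$$

In each case the hypothesis of the theorem implies (7) w.h.p. The attack entered only through the conditional moment bounds in Steps 1 and 2, so the convergence is uniform over blind attacks. ∎

### A Change of Measure

For the impossibility results, let $\nu=\lfloor aL\rfloor$, $T_1=[1,\nu]$ and $T_2=(\nu,n]$. Fix $r\in[0,1]$ and a rational spectrum $S'>0$ with whitening filter $F'$. The attacker reports an independent stationary Gaussian stream $\vartheta'$ with spectrum $S'$. Define
$$Z=\nu\Big(\log\frac{\det F_0}{\det F_0'}-\frac m2\Big)+\frac12\big\|F'(\vartheta+rH\phi)_{T_1}\big\|_{T_1}^2+\frac{(1-r)^2}2\big\|F'H\phi_{T_2}\big\|_{T_2}^2.\tag{17}$$

**Lemma 4.** *Suppose that $\phi$ is regular in normal operation, and that either $r=1$ or $\|\phi\|^2_{T_2}=O_P(L)$ under the attack. Suppose that the false alarm probability on the plant $((1-r)H,S')$ is at most $\alpha$. If $Z\le(1-2\epsilon)L$ w.h.p. under the attack for some $\epsilon>0$, then $\mathbb P(\tau\le n)\to0$. When $r=1$, also $\mathbb P(\tau<\infty)\to0$.*

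*Proof.* Condition on $\zeta$, so that the input is a function of past outputs. We omit the common factor $(2\pi)^{-mn/2}$ from all densities. Put $z=(y-(1-r)H\phi)_{[1,n]}$.

For the plant $((1-r)H,S')$, given its noise before time 1, the density of $y_1,\dots,y_n$ is
$$(\det F_0')^n\exp\big(-\tfrac12\|F'z+\varrho_0\|_{[1,n]}^2\big).$$
Here $\varrho_0$ is a centered transient with $\mathbb E\|\varrho_0\|^2\le c$. By Jensen's inequality, the density $p_0$ averaged over this transient satisfies
$$\log p_0\ge n\log\det F_0'-\tfrac12\|F'z\|^2_{[1,n]}-c.$$

Under the attack, condition also on $(\vartheta_t)_{t\le0}$ and $(\vartheta'_t)_{t\le\nu}$. With $e'=F'\vartheta'$, the conditional density $p_1$ satisfies
$$\log p_1=\nu\log\det F_0+(n-\nu)\log\det F_0'-\tfrac12\|e\|_{T_1}^2-\tfrac12\|e'\|_{T_2}^2.$$

We evaluate the ratio under the attack. On $T_1$ we have $z=\vartheta+rH\phi$, and $\|e\|_{T_1}^2=m\nu+o_P(L)$. On $T_2$,
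$$F'z=e'+h,\qquad h=-(1-r)F'H\phi_{T_2}+\varrho.$$
The term $\varrho$ collects the responses to $z_{T_1}$, to $\phi_{T_1}$ and to $(\vartheta_t')_{t\le\nu}$. By regularity, its norm on $(\nu,\infty)$ is $o_P(\sqrt L)$.

The process $h$ is predictable with respect to $e'$, so (10) gives $\sum_{t\in T_2}h_t^Te_t'=o_P(L)$. Hence
$$\log(p_1/p_0)\le Z+o_P(L).$$
Finally,
$$\mathbb P(\tau\le n)\le\mathbb P\big(\log(p_1/p_0)>(1-\epsilon)L\big)+e^{(1-\epsilon)L}\alpha\to0.$$
If $r=1$, neither $Z$ nor $h=\varrho$ depends on $n$. All the bounds are then uniform in $n$, and we may let $n\to\infty$. ∎

### Impossibility for Watermarks

Let $U$ be a rational spectrum and take $S'=S+HUH^*$, so that the attack is a replay. By (1), $\log(\det F_0/\det F_0')=\mathcal I(U)$. The law of large numbers gives
$$\|F'\vartheta_{T_1}\|_{T_1}^2=\nu\int\operatorname{tr}(S'^{-1}S)+o_P(L)=\nu\Big(m-\int\operatorname{tr}(\Gamma_UU)\Big)+o_P(L).$$

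The cross term between $F'\vartheta_{T_1}$ and $F'H\phi$ on $T_1$ is $o_P(L)$. Indeed, each fixed pair of lags contributes $o_P(L)$ by (W1), and the remaining lags are controlled by the Cauchy–Schwarz inequality and exponential decay. Parseval's identity now gives
$$Z\le\nu\Big(\mathcal I(U)-\frac12\int\operatorname{tr}(\Gamma_UU)\Big)+\frac{r^2}2\mathcal Q(T_1)+\frac{(1-r)^2}2\mathcal Q(T_2)+o_P(L),\tag{18}$$
where $\mathcal Q(T)=\int\widehat{\phi_T}^{\,*}\Gamma_U\widehat{\phi_T}$.

Let $\lambda_U=\max_\omega\lambda_{\max}(\mathcal X^{-1}\Gamma_U)$, so that $\mathcal Q(T)\le\lambda_U\mathcal E(T)$. With $n=\lfloor(a+b)L\rfloor$, condition (W2) yields
$$\frac ZL\le a\,\mathcal I(U)-\frac a2\int\operatorname{tr}(\Gamma_UU)+\frac{\lambda_U\delta}2\big(r^2a+(1-r)^2b\big)+o_P(1).\tag{19}$$

*Proof of Theorem 1, Parts 2 and 3.* For Part 2 take $r=b/(a+b)$, and for Part 3 take $r=1$. In both cases
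$$r^2a+(1-r)^2b=ra.$$
At $U=U_{r\delta}$, the relations (2) show that the second and third terms of (19) have a nonpositive sum. The deterministic part of (19) is therefore at most $a\,\mathcal C(r\delta)<1$.

That part is continuous in $U$ under uniform convergence, so it stays below one for a sufficiently accurate Fejér mean $U$ of $U_{r\delta}$. This $U$ is rational, and Lemma 4 applies. When $r=1$, the input after time $\nu$ does not appear in $Z$. ∎

*Proof of Theorem 2, Parts 2 and 3.* Put $\bar\Gamma_U=\int\Gamma_U$ and $\bar{\mathcal X}=\int\mathcal X$. For a white watermark,
$$\mathcal Q(T)=\sum_{t\in T}\phi_t^T\bar\Gamma_U\phi_t+o_P(L),\qquad\mathcal E(T)=\sum_{t\in T}\phi_t^T\bar{\mathcal X}\phi_t+o_P(L).$$
Hence (19) holds with $\lambda_U=\lambda_{\max}(\bar{\mathcal X}^{-1}\bar\Gamma_U)$.

Choose $r$ as above, and let the constant matrix $U$ attain $\mathcal C_{\rm w}(r\delta)$. The gradient of $\mathcal I$ at $U$ is $\bar\Gamma_U/2$, so first-order optimality gives $\operatorname{tr}(\bar\Gamma_UU)=r\delta\lambda_U$. The same two terms of (19) cancel, and Lemma 4 applies. The comparison plant is
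$$(A,\ (1-r)B,\ C,\ Q+BUB^T,\ R),$$
which has the true $A$, $C$ and $R$. ∎

*Proof of Proposition 1.* Take $r=0$ and $U=0$. The comparison plant is the true one, and (19) reads $Z/L\le b\delta g/2+o_P(1)$. Apply Lemma 4. ∎

*Proof of Corollary 1.* The hypothesis implies that $\phi$ is regular and that $\mathcal Q(T_1)=\nu\int\operatorname{tr}(\Gamma_UU)+o_P(L)$. With $r=1$, inequality (18) gives $Z\le\nu\,\mathcal I(U)+o_P(L)$. Apply Lemma 4. ∎

### Impossibility for Arbitrary Controllers

*Proof of Theorem 3, Part 2.* For $M\in\mathcal M$ and a stable filter $\tilde F$ with $\tilde F_0>0$, define
$$\Psi(\tilde F,M)=\tfrac12\mathbb E_M|(\tilde Fy)_t|^2+\log\frac{\det F_0}{\det\tilde F_0}-\frac m2.$$
This function is convex in $\tilde F$, and it is affine and continuous on the compact convex set $\mathcal M$. Under these conditions, Fan's minimax theorem [23] permits the interchange of infimum and maximum. By (9) and Lemma 1,
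$$\inf_{\tilde F\ \mathrm{FIR}}\ \max_{M\in\mathcal M}\Psi(\tilde F,M)=\sup_{M\in\mathcal M}\mathcal I(M)=\mathcal C_{\rm fb}(\delta).$$

Choose $\epsilon>0$ with $a(\mathcal C_{\rm fb}(\delta)+4\epsilon)<1$, and choose $\tilde F$ within $\epsilon$ of the infimum. Put $S'=(\tilde F^*\tilde F+\eta I)^{-1}$. By (1) and Jensen's formula, its whitening filter satisfies
$$\log\det F_0'\ge\int\log|\det\tilde F|\ge\log\det\tilde F_0.$$
Also $\mathbb E_M|F'y|^2=\mathbb E_M|\tilde Fy|^2+\eta\,\mathbb E_M|y|^2$. For small $\eta$, therefore,
$$\max_{M\in\mathcal M}\Psi(F',M)\le\mathcal C_{\rm fb}(\delta)+2\epsilon.$$
The spectrum $S'$ does not depend on the scheme.

Now take any reliable $\delta$-controller. Let $\hat M$ be the autocorrelation sequence of $(\phi_{T_1},e_{T_1})$, divided by $\nu$. It is positive semidefinite and bounded w.h.p. It satisfies each constraint defining $\mathcal M$ up to $o_P(1)$:

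- whiteness of $e$ follows from the law of large numbers;
- causality follows from (10);
- the cost constraint follows from Definition 3, since regularity makes the boundary terms negligible.

By compactness, any bounded positive semidefinite sequence that satisfies sufficiently many of these constraints with sufficient accuracy has $\Psi(F',\cdot)\le\mathcal C_{\rm fb}(\delta)+3\epsilon$. Otherwise a limit point of counterexamples would lie in $\mathcal M$ and violate the preceding bound. Hence $\Psi(F',\hat M)\le\mathcal C_{\rm fb}(\delta)+3\epsilon$ w.h.p.

With $r=1$, regularity gives $Z=\nu\,\Psi(F',\hat M)+o_P(L)$ in (17). Thus $Z\le a(\mathcal C_{\rm fb}(\delta)+4\epsilon)L$ w.h.p., and Lemma 4 gives $\mathbb P(\tau<\infty)\to0$. ∎
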